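# The Value of the Channel State and the Limits of Threshold Scheduling for Remote Estimation over a Gilbert–Elliott Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor reports a Gaussian autoregressive process to a linear estimator over a Gilbert–Elliott channel. It pays $\lambda$ per attempt, learns the channel state only through ACK/NACK, and minimizes a discounted sum of squared error and transmission cost. We ask how much it should be willing to pay for the channel state of a slot in which it was silent. Let $p_{01}$ and $p_{11}$ be the probabilities of a good slot after a bad and a good one. Under the usual stability condition, the answer is at most $\lambda|\sqrt{p_{11}}-\sqrt{p_{01}}|/(\sqrt{p_{11}}+\sqrt{p_{01}})$, and for every channel this fraction of $\lambda$ is the best possible. A pointwise version of the bound extends the optimality of belief thresholds, previously known in this model for correlation $\rho=p_{11}-p_{01}\ge0$. Consider beliefs in the interval between $p_{01}$ and $p_{11}$, where the belief lies after the first slot. With discount factor $\beta$, a threshold policy is optimal there for all admissible sources, prices and channels of correlation $\rho$ if and only if $\rho\ge-1/(1+\beta)$. Below this value, the sensor can strictly prefer to transmit when delivery is uncertain and, at the same error, to stay silent when delivery is certain.

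**Index Terms**—Remote estimation, Gilbert–Elliott channel, POMDP, value of information, threshold-type policy.

## I. Introduction

### A. Literature Overview

A sensor that pays for each packet must decide which of its observations are worth sending. Over a reliable link, it is optimal to transmit when the estimation error is large [2]. Over a Markovian channel, the decision also depends on what is known about the channel. The current channel state is known in [3], and the previous one in [4].

Dutta and Singh [1] dispense with such side information. Their sensor observes the channel only when it transmits, and maintains a belief $b$ that the channel is good. They prove that, at each error, it is optimal to transmit when $b$ exceeds a threshold, provided that $p_{11}\ge p_{01}$. Their key inequality [1, Thm. 4.1(C)] is an analogue of one used by Yao, Bedewy and Shroff [5] for the age of information. It implies that, under positive correlation, learning the state of the previous slot is worth at most $(1-b)\lambda$, where $b$ is the probability that this slot was good.

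Subsequent structural results retain the positivity assumption. The work [6] treats symmetric unimodal noise and the average cost, and [7] uses belief thresholds for age scheduling over positively correlated channels. The multi-state results of [8], [9] require totally positive transition matrices, which for two states is the same assumption. When the worth of a delivery does not change over time, thresholds are known to be optimal for either sign of the correlation [10]; see also the search formulation in [11]. In remote estimation this worth changes with the error. Channel sensing at a cost is studied in [12], [13], which describe the shape of throughput-optimal policies.

We ask what the observation that separates [1] from [4] is actually worth. To our knowledge, this has not been considered. The answer also explains why belief thresholds are optimal, and where they cease to be.

### B. Contributions

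We work in the discounted model of [1], under its stability condition but without its assumption on the correlation.

1. We bound the value of the previous channel state at every belief, and find the exact supremum of its ratio to $\lambda$ for every channel (Theorem 3.1). This gives the smallest fraction of $\lambda$ at which a channel query is useless for all sources and prices (Corollary 3.1).
2. We identify a belief $\bar b$, depending only on the channel and on $\beta$, with the following property. If transmitting is optimal at a belief $b\le\bar b$, then it is optimal at all larger beliefs (Theorem 4.1). The threshold theorem of [1] is the case $\rho\ge0$. The proof uses neither symmetry nor monotonicity in the error.
3. We show that $\bar b$ cannot be increased. This holds for the squared error when $p_{01}=1$, and for the clipped error $\min\{e^2,1\}$ on every channel (Theorem 4.2).
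4. We deduce that, for the squared error and beliefs between $p_{01}$ and $p_{11}$, the critical correlation is exactly $-1/(1+\beta)$ (Corollary 4.2). In particular, $\rho\ge-1/2$ suffices there for every discount factor.

## II. Problem Formulation

The source is $x(t+1)=ax(t)+w(t)$, with $w(t)$ i.i.d. $\mathcal N(0,1)$. The channel state $c(t)\in\{0,1\}$ is a Markov chain independent of the source, with
$$p_{i1}:=\mathbb P(c(t+1)=1\mid c(t)=i)\in(0,1],\qquad \rho:=p_{11}-p_{01}.$$
After seeing the estimation error $e(t)$, the sensor chooses $u(t)\in\{0,1\}$. An attempt, $u(t)=1$, costs $\lambda>0$, reveals $c(t)$, and succeeds if $c(t)=1$. With the linear estimator of [1],
$$e(t+1)=\begin{cases}w(t),&u(t)c(t)=1,\\ ae(t)+w(t),&u(t)c(t)=0.\end{cases}$$
For a fixed $\beta\in(0,1)$, the sensor solves
$$\min_\phi\ \mathbb E_\phi\sum_{t\ge0}\beta^t\big(d(e(t))+\lambda u(t)\big)\tag{1}$$
over causal policies $\phi$.

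Our main interest is the *squared error* $d(e)=e^2$. We also consider the *clipped error* $d(e)=\min\{e^2,1\}$. Statements that do not specify $d$ hold for both. For the squared error, and only for it, we impose the stability condition of [1] throughout.

**Assumption 1:** $a^2(1-p_{01})<1$.

*Notation:* We write $x^+=\max\{x,0\}$ and $PF(e):=\mathbb E F(ae+w)$. On functions of $(e,b)$, the operator $P$ acts on $e$. Let
$$T(b):=bp_{11}+(1-b)p_{01}=p_{01}+\rho b,$$
and let $T^k$ be its $k$-th iterate. Two constants govern the results:
$$\tau:=\frac{|\sqrt{p_{11}}-\sqrt{p_{01}}|}{\sqrt{p_{11}}+\sqrt{p_{01}}},\qquad
\bar b:=\begin{cases}1,&\rho\ge0,\\[2pt] \min\Big\{1,\dfrac{p_{01}}{(1+\beta)|\rho|}\Big\},&\rho<0.\end{cases}$$
For $b\in[0,1]$ we have
$$b\le\bar b\iff\beta|\rho|\,b\le T(b),\qquad\qquad T^2(b)\ge\rho^2b.\tag{2}$$

## III. POMDP Formulation

Let $b(t)$ be the conditional probability that $c(t)=1$. The next belief is $p_{11}$ after an ACK, $p_{01}$ after a NACK, and $T(b(t))$ after silence. Thus (1) is a Markov decision problem with state $(e,b)\in\mathbb R\times[0,1]$. We denote its optimal cost by $V(e,b)$.

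### A. Value Iteration

Let $V_0=0$ and $V_{n+1}(e,b)=\min_uQ_{n+1}(e,b;u)$, where
$$\begin{aligned}
Q_{n+1}(e,b;0)&=d(e)+\beta PV_n(e,T(b)),\\
Q_{n+1}(e,b;1)&=d(e)+\lambda+\beta\big[bPV_n(0,p_{11})+(1-b)PV_n(e,p_{01})\big].
\end{aligned}\tag{3}$$
Define $Q$ by the same formulas with $V$ in place of $V_n$. The following routine facts are proved in Appendix A.

**Lemma 3.1:**

- **P1.** $V_n\uparrow V=\min_uQ$, and a stationary policy is optimal if and only if it attains this minimum at every state. Also, $V\le C(1+e^2)$, where $C$ is bounded when $a$, $\lambda$ and $1/(1-\beta a^2(1-p_{01}))$ are bounded. For the clipped error, $V\le1/(1-\beta)$.
- **P2.** $V_n$ and $V$ are concave in $b$.
- **P3.** $V(e,b)-d(e)$ is a non-decreasing function of $|e|$. The operator $P$ preserves this class of functions.
- **P4.** $V$ and $Q$ are jointly continuous in $(e,b,a,\lambda,p_{01},p_{11})$.

### B. Value of the Channel State

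Suppose that the previous slot was good with probability $b$. The current belief is then $T(b)$. If the previous state is disclosed, the belief becomes $p_{11}$ or $p_{01}$.

**Definition 3.1:** The *value of the channel state* is
$$J(e,b):=V(e,T(b))-bV(e,p_{11})-(1-b)V(e,p_{01}).$$
We define $J_n$ from $V_n$ in the same way. Both are non-negative by P2.

We also use the advantage $A$ of transmitting, the regret $R$ of transmitting, and the gain $\Gamma$ from a delivery, all in units of $\lambda$:
$$A(e,b):=\frac{Q(e,b;0)-Q(e,b;1)}\lambda,\qquad R:=(-A)^+,\qquad
\Gamma(e):=\frac\beta\lambda\big[PV(e,p_{11})-PV(0,p_{11})\big].$$
From (3),
$$A(e,b)=b\,\Gamma(e)+\frac\beta\lambda PJ(e,b)-1.\tag{4}$$
So an attempt buys both a chance of delivery and an observation. The function $A$ is concave in $b$, and $R$ is convex in $b$. Since $\Gamma\ge0$ by P3, we have $0\le R\le1$.

Moreover, $V=Q(\cdot\,;1)-\lambda R$, and $Q(\cdot\,;1)$ is affine in $b$. Hence
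$$J(e,b)/\lambda=bR(e,p_{11})+(1-b)R(e,p_{01})-R(e,T(b)),\tag{5}$$
and (4) becomes
$$A(e,b)=b\big[\Gamma(e)+\beta PR(e,p_{11})\big]-1+\beta(1-b)PR(e,p_{01})-\beta PR(e,T(b)).\tag{6}$$

For a function $F$ on $[0,1]$, put $\Delta F(y):=F(y)-yF(1)-(1-y)F(0)$. The next lemma is a form of a standard fact from the comparison of experiments [16]: a binary-input channel whose rows are at total variation distance $|\rho|$ is a degraded version of the erasure channel with erasure probability $1-|\rho|$. We include a direct proof.

**Lemma 3.2:** Let $\rho\ne0$, $b\in(0,1)$ and $y=T(b)$. Every concave $F$ satisfies
$$F(y)-bF(p_{11})-(1-b)F(p_{01})\le\frac{|\rho|\,b(1-b)}{y(1-y)}\,\Delta F(y).$$

*Proof:* Let $Z=p_{11}$ with probability $b$, and $Z=p_{01}$ otherwise. Then $\mathbb EZ=y\in(0,1)$, and
$$\mathbb E(y-Z)^+=\mathbb E(Z-y)^+=|\rho|\,b(1-b).\tag{7}$$
After subtracting an affine function, we may assume that $F(0)=F(1)=0$. Concavity then gives
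$$F(z)\ge F(y)\Big[1-\frac{(y-z)^+}{y}-\frac{(z-y)^+}{1-y}\Big].$$
Set $z=Z$, take expectations, and use (7). ∎

**Theorem 3.1:** For every channel and every $\beta$, the following hold.

(A) For all $e$ and $b$,
$$J(e,b)\le\lambda\,b(1-b)\max\Big\{\frac{|\rho|}{T(b)},\ \frac{\beta\rho^2}{T^2(b)}\Big\}\le\tau\lambda.\tag{8}$$
The same bounds hold for each $J_n$.

(B) Consider the squared error, and fix any $a$ with $0<a^2<\min\{p_{01},p_{11}\}$. For each $b$, there are errors $e_\lambda$ such that
$$\lim_{\lambda\to\infty}\frac{J(e_\lambda,b)}\lambda=\frac{|\rho|\,b(1-b)}{T(b)}.$$
Consequently, $\sup_{\lambda,e,b}J(e,b)/\lambda=\tau$. Also, the first bound in (8) is asymptotically attained whenever $T(b)\le\bar b$. This covers every $b$ if $\rho\ge-1/(1+\beta)$.

*Proof:* If $\rho=0$ or $b\in\{0,1\}$, then $J_n(e,b)=J(e,b)=0$. We exclude these cases.

**Step I:** We show that, for all $e$ and $y$,
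$$\Delta V_{n+1}(e,\cdot)(y)\le\max\big\{(1-y)\lambda,\ \beta PJ_n(e,y)\big\}.\tag{9}$$
At belief $0$, an attempt changes nothing except the cost, so
$$V_{n+1}(e,0)=Q_{n+1}(e,0;0)=Q_{n+1}(e,0;1)-\lambda.$$

Case i) Transmitting attains the minimum at belief $1$. Since $Q_{n+1}(e,\cdot\,;1)$ is affine,
$$V_{n+1}(e,y)\le Q_{n+1}(e,y;1)=yV_{n+1}(e,1)+(1-y)\big[V_{n+1}(e,0)+\lambda\big].$$
This gives the first entry of the maximum.

Case ii) Silence attains the minimum at belief $1$. Then $V_{n+1}(e,\cdot)\le Q_{n+1}(e,\cdot\,;0)$, with equality at both endpoints. Hence
$$\Delta V_{n+1}(e,\cdot)(y)\le\Delta Q_{n+1}(e,\cdot\,;0)(y)=\beta PJ_n(e,y).$$

**Step II:** Let $g_n(b):=\sup_eJ_n(e,b)/(\lambda b(1-b))$, so that $g_0=0$. Lemma 3.2 and (9) give
$$g_{n+1}(b)\le|\rho|\max\Big\{\frac1{T(b)},\ \beta g_n(T(b))\Big\}.$$
By induction,
$$g_n(b)\le\sup_{k\ge1}\frac{\beta^{k-1}|\rho|^k}{T^k(b)}.$$
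By (2), $T^{k+2}(b)\ge\rho^2T^k(b)$, so term $k+2$ is at most $\beta^2$ times term $k$. The supremum is therefore attained at $k=1$ or $k=2$. This proves the first inequality of (8) for $J_n$, and by P1 for $J$.

**Step III:** By the Cauchy–Schwarz inequality,
$$\frac{T(b)}{b(1-b)}=\frac{p_{11}}{1-b}+\frac{p_{01}}b\ge\big(\sqrt{p_{11}}+\sqrt{p_{01}}\big)^2,$$
with equality at $b=\sqrt{p_{01}}/(\sqrt{p_{11}}+\sqrt{p_{01}})$. Thus $\max_b|\rho|b(1-b)/T(b)=\tau$.

The same computation bounds $\rho^2b(1-b)/T^2(b)$ by the constant $\tau$ of the pair $T(p_{01}),T(p_{11})$. This pair lies between $p_{01}$ and $p_{11}$, and $\tau$ increases with the ratio of the larger entry to the smaller. This proves (A).

**Step IV:** For (B), put $k=1/(1-\beta a^2)$, $h=\beta a^2k$ and $C=1/((1-\beta)(1-a^2))$. We claim that, for every belief $z$ and every $\varepsilon\in(0,1)$,
$$\begin{aligned}V(e,z)&\le ke^2+C&&\text{for all }e,\\ V(e,z)&\ge(1-\varepsilon)ke^2-C/\varepsilon&&\text{if }he^2\le\lambda.\end{aligned}\tag{10}$$
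Without deliveries, the error would be $a^te+v(t)$, where $v(t)$ is centered with variance at most $1/(1-a^2)$. Never transmitting therefore gives the upper bound.

For the lower bound, take any policy, and let $m\le\infty$ be the time of its first attempt. Since $(x+v)^2\ge(1-\varepsilon)x^2-v^2/\varepsilon$, the cost along each sample path is at least
$$\sum_{t\le m}\beta^te(t)^2+\beta^m\lambda\ \ge\ (1-\varepsilon)\big[ke^2+\beta^m(\lambda-ha^{2m}e^2)\big]-\frac1\varepsilon\sum_{t\ge0}\beta^tv(t)^2.$$
If $he^2\le\lambda$, the bracket is at least $ke^2$. Taking expectations proves (10).

Now let $y=T(b)$ and $e_\lambda=\sqrt{\lambda/(hy)}$. For each fixed $w$, we have $h(ae_\lambda+w)^2/\lambda\to a^2/y<1$. By (10) and dominated convergence,
$$\beta PV(e_\lambda,z)/\lambda\to1/y\quad\text{for every }z,\qquad PV(0,p_{11})/\lambda\to0.$$
Hence $A(e_\lambda,z)\to z/y-1$ and $R(e_\lambda,z)\to(y-z)^+/y$. The limit in (B) follows from (5) and (7).

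Step III now gives the supremum $\tau$. Finally, by (2), the first entry of the maximum in (8) is at least the second exactly when $T(b)\le\bar b$. ∎

Suppose next that in each slot, after seeing $e(t)$, the sensor may buy $c(t-1)$ at a price $\mu\ge0$. Let $W^\mu(e,b)$ be the optimal cost when the previous slot was good with probability $b$. The case $\mu=0$ is the information pattern of [4].

**Corollary 3.1:** For all $e$ and $b$,
$$0\le V(e,T(b))-W^\mu(e,b)\le\frac{(\tau\lambda-\mu)^+}{1-\beta}.$$
In particular, queries are useless if $\mu/\lambda\ge\tau$. For every smaller ratio $\mu/\lambda$, there is a squared-error instance on the same channel in which they strictly reduce the cost.

*Proof:* The lower bound holds because the sensor need not query. The value iterates of the new problem satisfy $W_0=0$ and
$$W_{n+1}(e,b)=\min\big\{M(e,T(b)),\ \mu+bM(e,p_{11})+(1-b)M(e,p_{01})\big\}.$$
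Here $M$ is the minimum of the two expressions in (3), with $V_n(\cdot,T(z))$ replaced by $W_n(\cdot,z)$; recall that $p_{01}=T(0)$ and $p_{11}=T(1)$.

Suppose that $W_n(e,z)\ge V_n(e,T(z))-\delta_n$ everywhere. Then $M\ge V_{n+1}-\beta\delta_n$. Since $J_{n+1}\le\tau\lambda$, the same inequality holds at step $n+1$ with $\delta_{n+1}=\beta\delta_n+(\tau\lambda-\mu)^+$. Letting $n\to\infty$ gives the upper bound.

A single query in the first slot saves $J(e,b)-\mu$, so the last claim follows from Theorem 3.1(B). ∎

For example, when $p_{11}=0.9$ and $p_{01}=0.1$, the cutoff is exactly half the price of a packet.

## IV. Structural Results of Optimal Policy

**Definition 4.1 (Threshold-type Policy):** A stationary policy is of *threshold type on* $B\subseteq[0,1]$ if, for every $e$ and all $b<b'$ in $B$, it transmits at $(e,b')$ whenever it transmits at $(e,b)$.

Let $\phi^\star$ be the optimal policy that transmits exactly when $A(e,b)\ge0$.

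**Theorem 4.1:** For every channel and every $e$,
$$A(e,b')\ge\frac{b'}b\,A(e,b)\qquad\text{whenever }0<b\le\bar b\text{ and }b\le b'\le1.$$
The set of beliefs at which $\phi^\star$ transmits at error $e$ is an interval, possibly empty, that either contains $1$ or is contained in $(\bar b,1)$.

*Proof:* Let $0<b\le\bar b$. By (2), $\beta|\rho|b/T(b)\le1$ and $\beta^2\rho^2b/T^2(b)\le1$. Hence (8) gives $\beta J(\cdot,b)\le(1-b)\lambda$. By (4),
$$A(e,b)\le b\,\Gamma(e)-b=b\,A(e,1).$$
The concave function $z\mapsto A(e,z)-zA(e,b)/b$ therefore vanishes at $b$ and is non-negative at $1$. It is thus non-negative on $[b,1]$.

The set $\{z:A(e,z)\ge0\}$ is an interval by concavity. It excludes $0$, because $A(e,0)=-1$. If it meets $(0,\bar b]$, the inequality just proved shows that it contains $1$. ∎

**Remark 1:** The proofs of P2, Theorem 3.1(A) and Theorem 4.1 use nothing about the source. They apply to any Markov system on a Borel space whose non-negative running cost and transition kernel depend on $(u,c)$ only through $uc$, with a price $\lambda$ per attempt, provided that both $Q$-functions are finite. One takes $P$ to be the kernel under no delivery, and $\Gamma=A(\cdot,1)+1$. Vector sources, asymmetric noise and penalties on the age of information are all of this form.

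We next show that above $\bar b$ the order of the decisions can be reversed, for the following reason. Under negative correlation, a sensor that is sure of a good slot expects the next slot to be bad and the one after it to be good. It can therefore plan to wait two slots. A less certain sensor risks a costly failure at the end of that wait, and may do better to transmit now.

**Theorem 4.2:** Let $\rho<0$ and $\bar b<b<b'\le1$. Suppose that either

(i) $d$ is the squared error and $p_{01}=1$, or

(ii) $d$ is the clipped error.

Then there are $a\ge1$, $\lambda>0$ and $e$ such that $A(e,b)>0>A(e,b')$. Every optimal stationary policy then transmits at $(e,b)$ and is silent at $(e,b')$.

In case (i), Assumption 1 holds for every $a$. The proof rests on the following construction, which is carried out in Appendix B. For $y>0$ and $N\in\mathbb R$, put
$$R_y(z):=(1-z/y)^+,\qquad A_N(z):=zN-1-\beta R_y(T(z)).$$

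**Lemma 4.1:** Assume $\rho<0$ and (i) or (ii). Let $0<y<\beta p_{01}/(1+\beta)$, $N^\star\in(1,1/y)$ and $\varepsilon>0$. Then there are $a\ge1$, $\lambda>0$ and $e$ such that $|A(e,z)-A_{N^\star}(z)|\le\varepsilon$ for all $z\in[0,1]$.

*Proof of Theorem 4.2:* Let $r=-\rho$ and $y=T(b)$. Since $rb>p_{01}/(1+\beta)$,
$$y<\frac{\beta p_{01}}{1+\beta}<\beta rb<b.$$
Also $T(b')=y-r(b'-b)$, so
$$A_N(b)=bN-1,\qquad A_N(b')=b'N-1-\frac{\beta r(b'-b)}y.$$
At $N=1/b$, the first expression is zero and the second equals $(b'-b)(1/b-\beta r/y)<0$. Hence $A_{N^\star}(b)>0>A_{N^\star}(b')$ for some $N^\star\in(1/b,1/y)$. Apply Lemma 4.1 with a small $\varepsilon$. ∎

Three sets of beliefs are of interest:

- $B_0=[0,1]$, which allows an arbitrary initial belief;
- $B_1=T([0,1])$, the interval between $p_{01}$ and $p_{11}$, which contains $b(t)$ for all $t\ge1$;
- $B_2=\{T^n(0),T^n(1):n\ge1\}$, which contains every belief that follows the first attempt.

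**Corollary 4.1:** For all admissible $a$ and $\lambda$, the policy $\phi^\star$ is of threshold type

a) on $B_0$, if $\beta p_{01}\le(1+\beta)p_{11}$;

b) on $B_1$, if $\rho\ge-1/(1+\beta)$;

c) on $B_2$, if $T(p_{11})\le\bar b$.

In cases (i) and (ii) of Theorem 4.2, each condition is also necessary. If it fails, then for some $a$ and $\lambda$ no optimal policy is of threshold type on the corresponding set.

*Proof:* If $B$ has at most one point above $\bar b$, then $\phi^\star$ is of threshold type on $B$ by Theorem 4.1. If $B$ has two such points, Theorem 4.2 applies in cases (i) and (ii). It remains to count these points.

If $\rho\ge0$, then $\bar b=1$ and all three conditions hold. Let $\rho<0$. The sets $B_0$ and $B_1$ are non-degenerate intervals, so the criterion reads $\bar b=1$ and $p_{01}\le\bar b$, respectively. These are conditions a) and b).

The largest point of $B_2$ is $p_{01}$, and the smallest is $p_{11}$. All the others lie in $T^2([0,1])=[T(p_{01}),T(p_{11})]$. The second largest point is therefore $T(p_{11})$, which gives c). ∎

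**Corollary 4.2:** Consider the squared error, and fix $\beta\in(0,1)$ and $\rho\in(-1,1)$. An optimal policy of threshold type on $B_1$ exists for every channel of correlation $\rho$, every $a$ satisfying Assumption 1 and every $\lambda>0$, if and only if
$$\rho\ge-\frac1{1+\beta}.$$
This remains true if we require $p_{01},p_{11}<1$.

*Proof:* Sufficiency is Corollary 4.1 b). If $\rho<-1/(1+\beta)$, take $p_{01}=1$ and $p_{11}=1+\rho$. Apply Theorem 4.2 to two beliefs above $\bar b$ in the interior of $B_1$. By P4, the strict inequalities persist when $p_{01}$ and $p_{11}$ are both lowered by the same small amount. Assumption 1 persists as well, and the two beliefs remain in $B_1$. ∎

**Remark 2:** Reversals occur along optimal trajectories. Take the squared error with $p_{01}=1$, $p_{11}=0.2$ and $\beta\ge1/2$. Then $T(p_{11})=0.84>\bar b$. By Theorem 4.2 and P4, for suitable $a$ and $\lambda$ there is an open set of errors on which the sensor transmits at belief $0.84$ and is silent at belief $1$.

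Both situations have positive probability after any ACK. Indeed, $A(0,p_{11})\le\beta\tau-1<0$, so the sensor is silent at small errors, and its belief becomes $0.84$. A failed attempt then leads to belief $1$. At each step, the error has an everywhere positive density.

On the full interval $B_0$, the assumption $\rho\ge0$ of [1] cannot be replaced by a weaker condition on $\rho$ alone, even for stable sources. The following is proved in Appendix C.

**Proposition 4.1:** Consider the squared error. Fix $0<|a|\le1$, $\rho\in(-1,0)$ and $b\in(1/(1+\beta),1)$. For all small $\lambda$, on the channel with $p_{11}=\lambda^2$ and $p_{01}=\lambda^2-\rho$, there is an error $e$ with $A(e,b)>0>A(e,1)$.

## V. Conclusion

The channel state of the preceding slot is worth at most the fraction $\tau$ of a transmission, and this fraction is exact for every channel. The same estimate shows that a decision to transmit at a belief of at most $\bar b$ persists at all larger beliefs. On the interval in which the belief lies after the first slot, this extends the threshold theorem of [1] down to correlation $-1/(1+\beta)$, and no further.

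Some questions remain open. For the squared error and a given channel with $p_{01}<1$, Assumption 1 limits the growth of the error, so the exact cutoff for that channel may exceed $\bar b$. We have not shown that the pointwise bound in (8) is tight when $T(b)>\bar b$. Nor do we claim that the cumulative bound of Corollary 3.1 is tight when $\mu<\tau\lambda$.

## Appendix A: Proof of Lemma 3.1

P1) In a Borel model with non-negative costs and finitely many actions, value iteration from zero converges to the optimal cost. This cost solves the optimality equation, and a stationary policy is optimal exactly when it attains the minimum in that equation [14, Ch. 9]. For the clipped error, never transmitting gives $V\le1/(1-\beta)$.

For the squared error, let
$$\chi(b):=1+\frac{(1-b)\beta a^2}{1-\beta a^2(1-p_{01})},\qquad C_0:=\frac{\lambda+\chi(0)}{1-\beta}.$$
Note that $\chi(b)=1+(1-b)\beta a^2\chi(p_{01})$. If $V_n\le\chi(b)e^2+C_0$, then
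$$Q_{n+1}(e,b;1)\le\chi(b)e^2+\lambda+\beta\chi(T(b))+\beta C_0\le\chi(b)e^2+C_0.$$
By induction, $V\le\chi(b)e^2+C_0$.

P2) If $V_n$ is concave in $b$, then so are both expressions in (3), and hence their minimum; compare [15]. Concavity passes to the limit.

P3) For $s\ge0$, the probability $\mathbb P(|ae+w|>s)$ is a non-decreasing function of $|e|$. By the layer-cake formula, $P$ preserves non-negative non-decreasing functions of $|e|$. The claim follows from (3) by induction.

P4) Consider the squared error. For $t\ge1$, the channel is bad in slots $0,\dots,t-1$ with probability $(1-b)(1-p_{01})^{t-1}$. Conditionally on this event, $e(t)$ has second moment at least $a^{2t}e^2$ under any policy. Summing over $t$ gives $V\ge\chi(b)e^2$.

Thus $U:=V-\chi(b)e^2$ takes values in $[0,C_0]$. It solves
$$U(e,b)=\beta\chi(T(b))+\min\Big\{\beta a^2b\,\chi(p_{11})e^2+\beta PU(e,T(b)),\ \ \lambda+\beta bPU(0,p_{11})+\beta(1-b)PU(e,p_{01})\Big\}.$$
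The right side defines a $\beta$-contraction on bounded measurable functions. Its iterates from zero are jointly continuous in the state and the parameters, and they converge uniformly on compact parameter sets. Hence $U$, $V$ and $Q$ are jointly continuous. For the clipped error, the same argument applies to $V$ itself. ∎

## Appendix B: Proof of Lemma 4.1

Write $r=-\rho$. The hypothesis on $y$ gives $y<p_{01}/2$, and therefore
$$1/y>2,\qquad T(z)\ge T(y)>y\quad\text{for }z\le y.\tag{11}$$

### Case i) Squared error, $p_{01}=1$

Fix $\eta\in(0,1]$. For $a\ge1$, set
$$\lambda=\beta a^2(1+\beta ra^2)/\eta^2.$$
Below, the constants in $O(\cdot)$ depend only on $\beta$ and $y$. In particular, they do not depend on $a$, $\eta$, $e$ or $z$.

**Step I: An identity for $A$.** We use $V=Q(\cdot\,;1)-\lambda R$, first at belief $1$ and then at belief $p_{11}=1-r$. Up to terms that do not depend on $e$,
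$$V(e,1)=e^2-\lambda R(e,1),\qquad V(e,p_{11})=(1+\beta ra^2)e^2-\lambda\big[R(e,p_{11})+\beta rPR(e,1)\big].$$
Define
$$\sigma:=\beta PR(0,p_{11})+\beta^2rP^2R(0,1)\in[0,2),\qquad N(e):=\eta^2e^2+\sigma.$$
Then $\Gamma(e)+\beta PR(e,p_{11})=N(e)-\beta^2rP^2R(e,1)$. Substituting in (6),
$$A(e,z)=zN(e)-1-\beta PR(e,T(z))+\beta(1-z)PR(e,1)-\beta^2rzP^2R(e,1).\tag{12}$$

**Step II: The regret at beliefs above $y$.** Let $F(e):=(1/y-N(e))^++\eta$. This function is non-increasing in $|e|$ and Lipschitz with constant $2\eta/\sqrt y$. Since $a\ge1$, we get $PF\le F+2\eta/\sqrt y$. As $F\ge\eta$, it follows that
$$P^nF\le(1+2n/\sqrt y)\,F.\tag{13}$$

Put $z=1$ in (12). Since $R\le1$ and $1+\beta<1/y$,
$$R(e,1)\le F(e)+\beta^2P^2R(e,1).$$
Iterating, and using (13) and the boundedness of $R$, we obtain
$$R(e,1)\le\sum_{n\ge0}\beta^{2n}P^{2n}F(e)=O(F(e)).$$

Next put $z=y$ in (12). By convexity and (11), $R(\cdot,T(y))\le R(\cdot,y)+R(\cdot,1)$. Hence
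$$R(e,y)\le F(e)+PR(e,1)+P^2R(e,1)+\beta PR(e,y)\le O(F(e))+\beta PR(e,y).$$
Iterating again gives $R(e,y)=O(F(e))$. By convexity,
$$R(e,z)=O(F(e))\qquad\text{for all }z\in[y,1].\tag{14}$$

**Step III: Choice of the error.** For $z\le y$, (11)–(14) give $A(e,z)=zN(e)-1+O(F(e))$. Together with (14), this shows that
$$R(e,z)=R_y(z)+O\big(|N(e)-1/y|+\eta\big)\qquad\text{for all }z\in[0,1].\tag{15}$$
Let $e_a:=\sqrt{1/y-\sigma}\,/(a\eta)$. Then
$$N(ae_a+w)-1/y=2\eta w\sqrt{1/y-\sigma}+\eta^2w^2,$$
whose mean absolute value is $O(\eta)$. Hence $PF(e_a)=O(\eta)$, and (15) gives $PR(e_a,z)=R_y(z)+O(\eta)$. By (13) and (14), the last two terms of (12) are $O(\eta)$ at $e_a$. Therefore
$$A(e_a,z)=A_{N(e_a)}(z)+O(\eta),\qquad N(e_a)=\sigma+\frac{1/y-\sigma}{a^2}.\tag{16}$$

**Step IV: Choice of $a$.** For fixed $\eta$, P4 and bounded convergence show that $\sigma$, and hence $N(e_a)$, is continuous in $a$. At $a=1$, we have $N(e_a)=1/y$.

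By (14), $\sigma\le\beta+O(P^2F(0))$. Here $P^2F(0)=\mathbb EF(aw+w')$, with $w,w'$ independent standard normal variables. The function $F-\eta$ is at most $1/y$ and vanishes for $|e|\ge1/(\eta\sqrt y)$. So $P^2F(0)\to\eta$ as $a\to\infty$, and
$$\limsup_{a\to\infty}N(e_a)\le\beta+O(\eta).$$
Choose $\eta$ so small that this bound is below $1$ and the error term in (16) is at most $\varepsilon$. By the intermediate value theorem, $N(e_a)=N^\star$ for some $a>1$. Then (16) is the claim.

### Case ii) Clipped error

Let $a\ge1$ and $m(e):=Pd(e)$. The function $m$ is continuous and tends to $1$ as $e\to\infty$. The number $m(0)<1$ does not depend on $a$. Define
$$\lambda:=\frac{\beta(1-m(0))}{1/y-\beta R_y(p_{11})},\qquad N(e):=\frac\beta\lambda\big(m(e)-m(0)\big)+\beta R_y(p_{11}).$$
Then $N(0)<1$ and $N(e)\to1/y$ as $e\to\infty$. So for every $a\ge1$, some $e$ satisfies $N(e)=N^\star$.

Let
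$$\ell(z):=\sum_{n\ge0}\beta^n\big[\beta+\lambda(1-T^n(z)/y)\big].$$
This function is affine and satisfies $\ell(z)=\beta+\lambda(1-z/y)+\beta\ell(T(z))$. We compare $V$ with
$$\hat V(e,z):=d(e)+\ell(z)-\lambda R_y(z).$$
Since $R_y(p_{01})=0$, substituting $\hat V$ for $V_n$ in (3) gives
$$\hat Q(e,z;1)=d(e)+\beta m(e)+\lambda(1-zN(e))+\beta\ell(T(z)),\qquad \hat Q(e,z;0)=\hat Q(e,z;1)+\lambda A_{N(e)}(z).$$

By (11), $A_{1/y}(z)=z/y-1$ on $[0,y]$. Also, $A_{1/y}$ is concave, and $A_{1/y}(1)\ge1/y-1-\beta>0$. Hence $(-A_{1/y})^+=R_y$.

Now replace $m(e)$ by $1$ in both expressions for $\hat Q$, so that $N(e)$ becomes $1/y$. This changes each expression by at most $1-m(e)$, and their minimum becomes exactly $\hat V(e,z)$. With $\delta:=\sup_{e,z}P|V-\hat V|(e,z)<\infty$, the optimality equation therefore yields
$$|V-\hat V|(e,z)\le1-m(e)+\beta\delta.$$
Moreover,
$$P(1-m)(e)\le\mathbb P\big(|a(ae+w)+w'|<1\big)\le1/a.$$
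Applying $P$ gives $\delta\le1/(a(1-\beta))$. Thus
$$|A(e,z)-A_{N(e)}(z)|\le\frac{2}{\lambda a(1-\beta)}\qquad\text{for all }e,z.$$
Since $\lambda$ does not depend on $a$, it suffices to take $a$ large and then choose $e$ with $N(e)=N^\star$. ∎

## Appendix C: Proof of Proposition 4.1

Write $r=-\rho$, and let $C$ denote constants that do not depend on small $\lambda$. By P1 and P3,
$$\beta a^2e^2\le\lambda\Gamma(e)\le C(1+e^2).\tag{17}$$
Choose $\gamma\in(0,1)$ with $b(\gamma+\beta)>1$. Since $\Gamma$ is continuous and $\Gamma(0)=0$, (17) gives an error $e_\lambda$ with $\Gamma(e_\lambda)=\gamma$, and $e_\lambda\to0$ as $\lambda\to0$. By (4), $A(e_\lambda,1)=\gamma-1<0$.

By (4) and (17), $R(e,z)=0$ unless $z\beta a^2e^2<\lambda$. The beliefs $p_{01}$ and $T(b)$ are both at least $r(1-b)$, and the noise has a bounded density. Hence
$$PR(e_\lambda,p_{01})\to0,\qquad PR(e_\lambda,T(b))\to0.$$

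Both $T(p_{11})$ and $T^2(p_{11})$ are at least $T^2(0)\ge r(1-r)$. So (8) gives $J(\cdot,p_{11})/\lambda\le C\lambda^2$. By (4) and (17),
$$A(e,p_{11})\le-1+C\lambda(1+e^2),$$
and therefore $PR(e_\lambda,p_{11})\to1$.

Substituting these three limits in (6) gives $A(e_\lambda,b)\to b(\gamma+\beta)-1>0$. ∎
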